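# A short proof of the spectral bound for clustering-based preconditioning of stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao, Laird and Zavala introduced a preconditioner that clusters the scenario blocks of an interior-point KKT system. Their main theorem bounds the distance of the preconditioned eigenvalues from one by a multiple of the distortion of the clustering. It applies when the scenarios share their scaled Hessians and constraint matrices, and the scenario blocks and the compressed system are nonsingular. We give a short proof, with the same constant, that compares the blocks of a single eigenvector. It needs neither the Schur complement of the full system nor an error matrix. It also makes no use of the right-hand side correction, so it covers a variant that the original analysis excluded. For convex recourse and a nonsingular KKT matrix, the proof and a classical bound on weighted pseudoinverses yield an estimate for the reciprocal eigenvalues whose constant does not depend on the clusters.

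**Keywords** Preconditioning · Interior-point · Stochastic · Clustering · Eigenvalue bounds

## 1 Preliminaries

The setting is that of Cao, Laird and Zavala [1], who study the two-stage program

$$
\begin{aligned}
\min\quad & \tfrac12 x_0^TQ_0x_0+d_0^Tx_0+\sum_{s\in\mathcal S}\left(\tfrac12 x_s^TQ_sx_s+d_s^Tx_s\right)\\
\text{s.t.}\quad & W_0x_0=b_0,\quad x_0\ge 0,\\
& T_sx_0+W_sx_s=b_s,\quad x_s\ge0,\qquad s\in\mathcal S:=\{1,\dots,S\}.
\end{aligned}\tag{1}
$$

The matrices $Q_0,Q_s$ are symmetric, and the scenario probabilities have been absorbed into $Q_s$ and $d_s$. The first stage has $n_0$ variables and $m_0$ equality constraints, scenario $s$ has $n_s$ and $m_s$, and the totals are $n$ and $m$.

Fix a primal-dual interior point. For $s\in\{0\}\cup\mathcal S$, let $X_s$ and $V_s$ be the positive diagonal matrices holding $x_s$ and its bound multipliers, and put $D_s:=X_s^{-1}V_s$. The Newton step is computed from the *KKT matrix*

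$$
K:=\begin{bmatrix}K_{\mathcal S}&B_{\mathcal S}\\ B_{\mathcal S}^T&K_0\end{bmatrix},\qquad
K_s:=\begin{bmatrix}Q_s+D_s&W_s^T\\ W_s&0\end{bmatrix},\qquad
B_s:=\begin{bmatrix}0&0\\T_s&0\end{bmatrix}.\tag{2}
$$

Here $K_{\mathcal S}$ is block diagonal with blocks $K_1,\dots,K_S$, and $B_{\mathcal S}$ stacks $B_1,\dots,B_S$. Vectors are partitioned in the same way, as $q=(q_{\mathcal S},q_0)$ with $q_{\mathcal S}=(q_1,\dots,q_S)$. We call the first $S$ block rows the *scenario rows*. As in [1], every $K_s$ with $s\in\mathcal S$ is assumed nonsingular.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\sigma_{min}$ for the smallest singular value. The vector $\mathrm{vec}(M)$ lists the entries of $M$. Eigenvalues and eigenvectors may be complex.

## 2 Clustering setting

We first describe the existing analysis and the steps that we remove from it. We then recall the preconditioner.

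### 2.1 Related work and contributions

Petra and Anitescu [5] precondition the Schur complement $Z$ of $K$ by sampling scenarios. The preconditioner $\bar K$ of [1] replaces sampling by clustering, which produces an approximation $\bar Z$ of $Z$.

The only proof of the spectral bound [1, Theorem 1] that we know is the original one. It has three stages.

1. The eigenvalue problem is reduced to the pencil $(Z,\bar Z)$. This rests on a correction term that gives the two Schur systems the same right-hand side.
2. The eigenvalues of the pencil are bounded in terms of the error matrix $E_Z=\bar Z-Z$.
3. The norm of $E_Z$ is estimated by expanding differences of matrix inverses.

The first two stages form [1, Lemma 1], which its authors relate to a theorem of Dollar [2]. The first can also be obtained from the block LDU formulas of Southworth, Sivas and Rhebergen [6, Sect. 2.2]. That route adds a block factorization and still requires the other two stages.

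Our proof avoids $Z$, $E_Z$ and the intermediate lemma. In an eigenvector with eigenvalue different from one, all scenario blocks solve linear systems with *the same right-hand side*. Subtracting from each block the block of its cluster representative gives the bound.

The ingredients are elementary and we do not claim them as new. The equality of the scenario rows of $K$ and $\bar K$ is used in [1], and our subtraction is a vector form of the classical resolvent identity, which appears there too. The contribution is the shorter route. It also shows that the correction term plays no part in the theorem (Corollary 1), in agreement with the general equivalence of block triangular and block LDU preconditioners [6, Proposition 2.4].

The dependence of the constants on the clusters is left for future work in [1]. Corollary 2 addresses it for convex recourse, using a bound of Stewart [7] and Todd [8] that goes back to Dikin. See also O'Leary [4] and, for convex quadratic programs, Forsgren and Sporre [3]. No other proof below relies on a cited result.

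### 2.2 Clustering-based preconditioner

Partition $\mathcal S$ into clusters $\mathcal S_1,\dots,\mathcal S_C$ of sizes $\omega_1,\dots,\omega_C$, and choose representatives $c_i\in\mathcal S_i$. For $s\in\mathcal S_i$ write $c(s):=c_i$. Given a vector $t$, the *clustering-based preconditioner* (CP) of [1] obtains $q_0$ from the compressed system

$$
\omega_i^{-1}K_{c_i}z_i+B_{c_i}q_0=t_{c_i}\quad(1\le i\le C),\qquad
\sum_{i=1}^C B_{c_i}^Tz_i+K_0q_0=t_0+t_{CP},\tag{3}
$$

with correction term $t_{CP}:=\sum_i\omega_iB_{c_i}^TK_{c_i}^{-1}t_{c_i}-\sum_sB_s^TK_s^{-1}t_s$. It then solves the scenario rows of $Kq=t$ exactly. Define

$$
\bar Z:=K_0-\sum_{s\in\mathcal S}B_{c(s)}^TK_{c(s)}^{-1}B_{c(s)}.\tag{4}
$$

As in [1], we assume throughout that $\bar Z$ is nonsingular, which means that (3) is uniquely solvable. Eliminating the $z_i$ shows that the output $q$ of CP is given by

$$
\bar Zq_0=t_Z:=t_0-\sum_{s\in\mathcal S}B_s^TK_s^{-1}t_s,\tag{5a}
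$$

$$
K_sq_s+B_sq_0=t_s,\qquad s\in\mathcal S.\tag{5b}
$$

These equations also determine $t$ linearly from $q$, so $t=\bar Kq$ for a nonsingular matrix $\bar K$. Substituting (5b) into (5a) shows that $\bar K$ is $K$ with the block $K_0$ replaced by $\bar Z+\sum_sB_s^TK_s^{-1}B_s$. It is therefore the matrix called $\bar K$ in [1, Eq. (27)]. We will not need this explicit form.

## 3 Preconditioner properties

Given a *feature* vector $\gamma_s$ for each scenario, the *distortion* of the clustering is

$$
\mathcal D_C:=\sum_{s\in\mathcal S}\|\gamma_{c(s)}-\gamma_s\|.
$$

The following is the main theorem of [1]. Its statement there asserts only that a constant $c_K>0$ exists. We prove it with the explicit value obtained in the original proof. (That value vanishes only when $T=0$, and then any positive constant serves.)

**Theorem 1** *Suppose that $Q_s=Q$, $W_s=W$ and $T_s=T$ for all $s\in\mathcal S$, and let $B$ be the common value of the $B_s$. Take the features $\gamma_s=\mathrm{vec}(D_s)$. Then $1$ is an eigenvalue of $\bar K^{-1}K$ with multiplicity at least $n+m-n_0-m_0$, and every eigenvalue $\lambda$ satisfies*

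$$
|\lambda-1|\le\frac{c_K}{\sigma_{min}(\bar Z)}\,\mathcal D_C,\qquad
c_K:=\max_{s\in\mathcal S}\|B^TB\|\,\|K_s^{-1}\|\,\|K_{c(s)}^{-1}\|.
$$

*Proof* By (5b), $K$ and $\bar K$ have the same scenario rows. Hence $K-\bar K$ has rank at most $n_0+m_0$, which gives the multiplicity.

Let $q$ be an eigenvector with eigenvalue $\lambda\ne1$ and put $t=\bar Kq$, so that $Kq=\lambda t$. The scenario rows read $t_s=\lambda t_s$, so $t_s=0$ and (5) becomes

$$
\bar Zq_0=t_0,\qquad K_sq_s=-Bq_0\quad(s\in\mathcal S).\tag{6}
$$

In particular $q_0\neq0$. By (6), the last block row of $Kq=\lambda t$ and the definition (4) give, respectively,

$$
\lambda\bar Zq_0=K_0q_0+\sum_sB^Tq_s,\qquad \bar Zq_0=K_0q_0+\sum_sB^Tq_{c(s)}.\tag{7}
$$

Subtract, and use $K_{c(s)}q_{c(s)}=K_sq_s$ from (6):

$$
(\lambda-1)\bar Zq_0=\sum_sB^T(q_s-q_{c(s)})=\sum_sB^TK_{c(s)}^{-1}(K_{c(s)}-K_s)\,q_s.\tag{8}
$$

The left side has norm at least $|\lambda-1|\,\sigma_{min}(\bar Z)\|q_0\|$. On the right,

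$$
\|K_{c(s)}-K_s\|=\|\gamma_{c(s)}-\gamma_s\|,\qquad \|q_s\|\le\|K_s^{-1}\|\,\|B\|_2\|q_0\|
$$

by (2) and (6). Since $\|B\|_2^2\le\|B^TB\|$, the right side has norm at most $c_K\mathcal D_C\|q_0\|$. Divide by $\sigma_{min}(\bar Z)\|q_0\|$. □

The proof applies CP only to vectors with $t_{\mathcal S}=0$, for which the correction term vanishes. This has an immediate consequence.

**Corollary 1** *Under the assumptions of Theorem 1, its conclusions remain true if $\bar K$ is defined with $t_Z$ in (5a) replaced by $t_0-Lt_{\mathcal S}$, for any fixed matrix $L$.*

*Proof* The modified equations still define a linear bijection $t=\bar Kq$. They retain (5b), and they reduce to (6) when $t_{\mathcal S}=0$. Nothing else about $\bar K$ was used. □

In particular, one may delete $t_{CP}$ from (3). The choice $Lt_{\mathcal S}=\sum_sB^TK_{c(s)}^{-1}t_s$ gives the preconditioner NPII of [1, Sect. 4.1], which differs from CP only in the computation of $q_0$. It is reported there to be competitive with CP but outside the scope of the analysis.

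For general scenario data, [1, Theorem 2] bounds the error of one application of CP. It involves the Schur complement

$$
Z:=K_0-\sum_{s\in\mathcal S}B_s^TK_s^{-1}B_s
$$

and inherits hypothesis (9) below from [1, Lemma 2]. We include it so that both theorems of [1] are proved here. For this result we only condense the original argument.

**Theorem 2** *Let $Z$ be nonsingular, fix $t$, and take the features $\gamma_s=B_s^TK_s^{-1}B_st_Z$. Suppose that $c_T>0$ satisfies*

$$
\|(Z-\bar Z)Z^{-1}t_Z\|\le c_T\|(Z-\bar Z)t_Z\|.\tag{9}
$$

*Then $\epsilon:=\bar K^{-1}t-K^{-1}t$ satisfies*

$$
\|\epsilon\|\le c_{ZK}\,\mathcal D_C,\qquad c_{ZK}:=c_T\|\bar Z^{-1}\|\left(1+\|K_{\mathcal S}^{-1}B_{\mathcal S}\|\right).
$$

*Proof* The system $Kq=t$ is equivalent to (5) with $Z$ in place of $\bar Z$, so it is uniquely solvable. Comparing the two versions of (5) gives

$$
\epsilon_0=(\bar Z^{-1}-Z^{-1})t_Z=\bar Z^{-1}(Z-\bar Z)Z^{-1}t_Z,\qquad \epsilon_{\mathcal S}=-K_{\mathcal S}^{-1}B_{\mathcal S}\epsilon_0.
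$$

By (9), $\|\epsilon\|\le\|\epsilon_0\|+\|\epsilon_{\mathcal S}\|\le c_{ZK}\|(Z-\bar Z)t_Z\|$. Finally, $(Z-\bar Z)t_Z=\sum_s(\gamma_{c(s)}-\gamma_s)$ has norm at most $\mathcal D_C$. □

The rest of this section is a by-product of (8). In Theorem 1, both $c_K$ and $\sigma_{min}(\bar Z)$ vary with the clustering, so a smaller distortion need not give a smaller bound. To remove this dependence, suppose that $Q$ is positive semidefinite. The matrix $W$ has full row rank because $K_s$ is nonsingular. For every positive diagonal $D$ we may therefore define

$$
R(D):=\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}Q+D&W^T\\W&0\end{bmatrix}^{-1}B,\qquad \rho:=\sup_D\|R(D)\|_2 .
$$

The number $\rho$ depends only on $Q$, $W$ and $T$.

**Corollary 2** *In addition to the assumptions of Theorem 1, let $Q$ be positive semidefinite and $Z$ nonsingular. Then $\rho<\infty$, and every eigenvalue $\lambda$ of $\bar K^{-1}K$ is nonzero and satisfies*

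$$
|\lambda-1|\le\frac{\rho^2}{\sigma_{min}(\bar Z)}\,\mathcal D_C,\qquad
|\lambda^{-1}-1|\le\frac{\rho^2}{\sigma_{min}(Z)}\,\mathcal D_C.\tag{10}
$$

*The factor multiplying $\mathcal D_C$ in the second bound is independent of the clustering.*

*Proof* Let $\lambda\ne1$ and let $q$ be as in the proof of Theorem 1. By (6), the first equation of (7) says that $\lambda\bar Zq_0=Zq_0$, so $\lambda\neq0$. Substitute $q_s=-K_s^{-1}Bq_0$ into (8). Since $K_{c(s)}$ is symmetric and differs from $K_s$ only in its leading block,

$$
(1-\lambda^{-1})Zq_0=(\lambda-1)\bar Zq_0=\sum_sR(D_{c(s)})^T(D_s-D_{c(s)})R(D_s)\,q_0.
$$

Taking norms gives (10).

For the finiteness of $\rho$ we use the following theorem [7, 8]: if a real matrix $A$ has full row rank, then the supremum $\chi(A)$ of $\|\Theta A^T(A\Theta A^T)^{-1}\|_2$ over all positive diagonal $\Theta$ is finite.

Write $Q=F^TF$. For a real vector $v$, put $b=[\,T\;\;0\,]v$ and $x=R(D)v$. Then $x$ minimizes $x^T(Q+D)x$ subject to $Wx=b$. Equivalently, $(x,y)=(x,Fx)$ minimizes $x^TDx+y^Ty$ subject to

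$$
A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad A:=\begin{bmatrix}W&0\\F&-I\end{bmatrix}.
$$

This $A$ has full row rank. The minimizer is $\Theta A^T(A\Theta A^T)^{-1}$ applied to $(b,0)$, where $\Theta=\mathrm{blkdiag}\{D^{-1},I\}$. Hence $\rho\le\chi(A)\|T\|_2$. □

## 4 Numerical examples

Two small examples, computed exactly, show the limits of these results. Both have $m_0=0$, $Q=0$ and $W=T=I$, so that

$$
K_s^{-1}=\begin{bmatrix}0&I\\I&-D_s\end{bmatrix},\qquad B^TK_s^{-1}B=-D_s,\qquad \rho=1.
$$

### 4.1 Equality in the spectral bounds

Let $n_0=n_s=1$ and $K_0=h>0$. The features $\gamma_s=D_s$ are positive scalars, and

$$
Z=h+\sum_s\gamma_s,\qquad \bar Z=h+\sum_s\gamma_{c(s)}.
$$

The vector with $q_0=1$ and $q_s=(-1,\gamma_s)$ is an eigenvector with eigenvalue $Z/\bar Z$. If each representative has the smallest feature in its cluster, then $Z-\bar Z=\mathcal D_C$, and both bounds in (10) are equalities. In contrast to $\rho$, the constant

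$$
c_K=\max_s\sqrt{(2+\gamma_s^2)(2+\gamma_{c(s)}^2)}
$$

tends to infinity when any barrier term does.

### 4.2 The hypothesis of the error bound

Take one cluster of two scenarios, represented by the first, with

$$
K_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad D_1=I,\qquad D_2=\begin{bmatrix}1&0\\0&2\end{bmatrix}.
$$

Then $Z=K_0+D_1+D_2$ and $\bar Z=K_0+2I$. For $t_{\mathcal S}=0$ and $t_0=(1,0)$, both features of Theorem 2 equal $(-1,0)$, so $\mathcal D_C=0$. However,

$$
\bar Z^{-1}t_Z=\tfrac1{15}(4,-1)\ne\tfrac1{19}(5,-1)=Z^{-1}t_Z,
$$

so $\epsilon\neq0$. Hypothesis (9) therefore cannot be dropped from Theorem 2, whatever constant is used.

## 5 Conclusions and future work

For scenarios with common matrices, and under the nonsingularity assumptions of Sects. 1 and 2.2, the spectral bound of Cao, Laird and Zavala follows by subtracting the two equations in (7) and taking norms. The argument keeps the original constant and holds for every correction of the right-hand side that is linear in $t_{\mathcal S}$. With convex recourse and nonsingular $Z$, it also bounds the reciprocal eigenvalues with a constant that is independent of the clustering.

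These are eigenvalue bounds, and we have not derived iteration counts from them. Whether omitting the correction term saves time on large instances remains to be tested.
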